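# Ant Colony Optimization and Minimum Cuts: Tight Bounds for Small Pheromone Ratios and the Threshold for Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ant Colony Optimization (ACO) reinforces the components of good solutions with pheromone. Kötzing, Lehre, Neumann and Oliveto proved that the ACO algorithm MMAS\*, with $\alpha=\beta=1$ and a constant ratio $c$ between its pheromone values, finds a minimum cut in $O(n^{2c})$ expected iterations. We improve this bound for the same algorithm and exponents. On connected simple graphs with positive weights, the worst-case expected optimization time is $\Theta(n^{2c}/\log^c n)$ for every constant $c>1$. More generally, it is $(\Theta(n^2/(c^3\log n)))^c$ when $1+\Omega(1)\le c\le\exp((\ln n)^{1/4})$. For all $1\le c\le n$ it is $\exp(\Theta(c\log(2+n/c)))$, and it is polynomial if and only if $c$ is bounded.

**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

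**General Terms:** Theory, Algorithms

**Keywords:** Ant Colony Optimization, Min-cut, Random Contraction

## 1. INTRODUCTION

Ant colony optimization (ACO) builds solutions by random choices that are biased towards earlier successes [3]. Runtime analysis asks how the strength of this bias affects the time needed to reach an optimum. Among classical graph problems, such analyses exist for minimum spanning trees [14] and for minimum cuts [9]. The second problem is a demanding test, since simple single-objective evolutionary algorithms fail to solve it in expected polynomial time [13].

Kötzing, Lehre, Neumann and Oliveto [9] studied an algorithm MMAS\* that adds pheromone to the random contraction procedure of Karger and Stein [8]. Let $c$ be the ratio between the high and the low pheromone value, and let both exponents $\alpha,\beta$ equal 1. Their Theorem 1 bounds the expected optimization time by $O\big(\binom{n-2+2c}{n-2}\big)$, which is $O(n^{2c})$ for constant $c$. Their lower bound for these exponents concerns only ratios that grow at least linearly in $n$. We know of no later improvement of either bound. Moseley, Niaparast and Singh [10] also analyze contraction with reweighted edges, but their weights come from a fixed prediction and not from earlier runs.

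We keep the algorithm and exponents of [9] and consider connected simple graphs with positive weights. For $1+\Omega(1)\le c\le\exp((\ln n)^{1/4})$, we improve the upper bound by a factor $(\Omega(c\log n))^c$ and prove a lower bound that matches up to $2^{O(c)}$. For each constant $c>1$, the worst case is therefore exactly of order $n^{2c}/\log^c n$. For all ratios up to $n$, we determine the logarithm of the worst-case expected time up to a constant factor. We also show that every unbounded ratio makes this time superpolynomial.

The improvement comes from the reinforced edges outside the minimum cut, which the analysis in [9] ignores. Contraction is slowest on graphs that resemble a long cycle. Pheromone speeds up the links of such a cycle, unless each link consists of many light edges. In a simple graph these links need many vertices, so the cycle has to be shorter.

Our proof uses several known ideas. Studying small cuts through a packing of spanning trees is due to Karger [7]. Mukhopadhyay and Nanongkai [11] observed that the tree edges forming a small cut with a given tree edge lie on few paths; see also [4]. The cyclic structure of crossing minimum and near-minimum cuts goes back to [2] and [1]. From Gupta, Lee and Li [6] and Gupta, Harris, Lee and Li [5] we take the continuous-time view of contraction, and the principle that contraction accelerates when few small cuts survive.

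Section 2 recalls the algorithm. Section 3 proves the upper bound, and Section 4 proves the lower bounds and combines the results.

## 2. THE ALGORITHM

The input is a connected simple graph $G=(V,E)$ with $n$ vertices and weights $w:E\to\mathbb R_{>0}$. For $\emptyset\ne S\subsetneq V$, the cut $\delta(S)$ is the set of edges leaving $S$, and $d(S)=w(\delta(S))$. We seek a cut of minimum weight.

A *solution* is a forest with $n-2$ edges, and its cost is the weight of the cut between its two components. MMAS\* [9] constructs one solution per iteration. Starting from the empty forest, it repeatedly chooses an edge $e$ that closes no cycle, with probability proportional to $\tau(e)^\alpha w(e)^\beta$.

In the first iteration all pheromone values $\tau(e)$ are equal. Afterwards they are $h$ on the best-so-far solution and $\ell$ elsewhere, where $h\ge\ell>0$. A new solution replaces the best-so-far solution if its cost is strictly smaller. (The pseudocode in [9] prints this comparison in the direction used for maximization.) The *optimization time* $t_{\rm opt}$ is the first iteration that produces a minimum cut.

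Throughout, $\beta=1$ and $\alpha\ge0$, and we put
$$c=(h/\ell)^\alpha,\qquad L=\ln n .$$
The ratio $c$ may depend on $n$. Let $F$ be the *reinforced set*, that is, the best-so-far solution, or $\emptyset$ in the first iteration. Edges are chosen in proportion to the weights $w_F$, where $w_F(e)=c\,w(e)$ for $e\in F$ and $w_F(e)=w(e)$ otherwise. We write $d_F(S)=w_F(\delta(S))$.

We use an equivalent description of an iteration. Each edge $e$ *rings* at an independent exponential time with rate $w_F(e)$. Kruskal's algorithm scans the edges in ringing order and keeps those that close no cycle. This gives a spanning tree $M$, and the solution is $M$ without its last edge. The equivalence follows from memorylessness.

## 3. UPPER BOUNDS

Fix a minimum cut $C$ and scale the weights so that $w(C)=2$. Then $d(S)\ge2$ for every $S$. Hence, for every partition of $V$ into $i\ge2$ parts,
$$\text{the edges between different parts have weight at least } i.\tag{1}$$
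We first recall the argument of [9].

**LEMMA 1 ([9]).** *Suppose that the edges chosen so far avoid $C$ and form $j$ components. Then the construction yields $C$ with probability at least*
$$\prod_{i=1}^{j-2}\Big(1+\frac{2c}{i}\Big)^{-1}\ \ge\ \binom{j+\lceil 2c\rceil}{j}^{-1}.$$
*In particular, every iteration succeeds with probability at least $p_0=(\mathrm en)^{-2c}$.*

PROOF. With $i+2$ components, the feasible edges outside $C$ have total rate at least $i$ by (1), while $C$ has rate at most $2c$. So the next choice avoids $C$ with probability at least $i/(i+2c)$. The last claim uses $1+2c/i\le\mathrm e^{2c/i}$. □

For a partition $Q$ of $V$, contract each part and add the edges *outside $C$* that have rung by time $t$. Let $N_Q(t)$ be the resulting number of components. We write $N(t)$ when all parts are singletons.

**LEMMA 2.** *If $Q$ has $q$ parts, then $N_Q(t)$ is stochastically dominated by $2+\mathrm{Bin}(q,\mathrm e^{-t})$.*

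PROOF. By (1), the quantity $\max\{N_Q-2,0\}$ drops by one at a rate that is at least its current value. The number of survivors among $q$ independent rate-one clocks drops at a rate equal to its value. The two processes can be coupled so that the first never exceeds the second. □

Our main result is the following.

**THEOREM 1.** *For every constant $c_0>1$ there is a constant $K$ such that the following holds for all sufficiently large $n$. If $\beta=1$ and $c_0\le c\le\exp((\ln n)^{1/4})$, then on every connected simple graph with $n$ vertices and positive weights,*
$$\mathbb E[t_{\rm opt}]\le\Big(\frac{K n^2}{c^3\ln n}\Big)^{c}.$$

The proof has three steps. First, we show that most near-minimum cuts pass through the links of long chains. Second, we show that the constructed solutions place substantial extra weight on all but few of these links. This holds with such high probability that the effect of selection can be ignored. Third, we show that the extra weight makes $N(t)$ fall faster, which leaves less time for an edge of $C$ to ring.

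For the rest of this section we assume the hypotheses of Theorem 1. Implied constants depend only on $c_0$. Let
$$r=\lceil(cL)^2\rceil,\qquad \varepsilon_i=2^{-i}L^{-2/3}\quad(i\ge0).$$
The letter $\varepsilon$ denotes any $\varepsilon_i$ with $\varepsilon_i\ge16/L$, and we put $\mu=n\sqrt{\varepsilon/c}$. Uniformly in $c$ and $\varepsilon$,
$$r=n^{o(1)},\qquad \mu=n^{1-o(1)},\qquad \frac{cn}{r}\le\sqrt\varepsilon\,\mu,\qquad \sqrt\varepsilon\,\ln r=o(1).\tag{2}$$

### 3.1 The Structure of Near-Minimum Cuts

We use the fractional form of the tree packing theorem.

**THEOREM 2 ([12, 15]).** *Suppose that, for every $i$ and every partition of $V$ into $i$ parts, the edges between the parts have weight at least $i-1$. Then there is a distribution on spanning trees $T$ with $\Pr[e\in T]\le w(e)$ for all $e\in E$.*

By (1), such a distribution exists, and we fix one. By Carathéodory's theorem we may assume that it uses at most $n^2$ trees. If $d(S)\le5/2$, then $|T\cap\delta(S)|$ is at least 1 and has mean at most $5/2$. Therefore
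$$\Pr\big[\,|T\cap\delta(S)|\le2\,\big]\ge1/4.\tag{3}$$

Fix one of these trees $T$ and a value of $\varepsilon$. The following definitions depend on $T$ and $\varepsilon$, but not on the run of the algorithm.

For distinct $e,f\in T$, let $S(e,f)$ be the component of $T-e-f$ that touches both edges. Then $\delta(S(e,f))$ is the unique cut that meets $T$ exactly in $e$ and $f$. The *distance* of $e$ and $f$ is the number of vertices between them on the tree path joining them, so adjacent edges have distance 1. We call $e$ and $f$ *partners* if $d(S(e,f))\le2+\varepsilon$.

**PROPOSITION 1.** *Let distinct edges $e_1,e_2,e_3,e_4$ lie in this order on a path of $T$. If $d(S(e_1,e_3))\le2+\eta$ and $d(S(e_2,e_4))\le2+\eta$, then $d(S(e_i,e_{i+1}))\le2+2\eta$ for $i=1,2,3$.*

PROOF. Put $A=S(e_1,e_3)$ and $A'=S(e_2,e_4)$. The three sets in question are $A\setminus A'$, $A\cap A'$ and $A'\setminus A$. Every cut function satisfies
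$$d(A\cap A')+d(A\cup A')\le d(A)+d(A'),\qquad d(A\setminus A')+d(A'\setminus A)\le d(A)+d(A').$$
Each of the four terms on the left is at least 2, and the claim follows. □

**DEFINITION 1.** An edge $f\in T$ is *inner* if each component of $T-f$ contains a tree edge $g$ at distance at least $r$ from $f$ with $d(S(f,g))\le2+2\varepsilon$. We call $g$ a *witness* for $f$.

**PROPOSITION 2.** *All but at most $8rn$ pairs of partners consist of two inner edges at distance at least $r$.*

PROOF. Fix $f\in T$. Call a partner of $f$ *outermost* if no other partner lies beyond it, as seen from $f$. Let $A$ be a component of $T-f$, let $e$ be an outermost partner in $A$, and let $U\subset A$ be the set of vertices beyond $e$. Writing $w(U,V\setminus A)$ for the weight between these two sets, we have
$$2+\varepsilon\ge d(A\setminus U)=d(A)+d(U)-2w(U,V\setminus A).$$
Hence $w(U,V\setminus A)\ge(d(A)-\varepsilon)/2>d(A)/3$. The sets $U$ of different outermost partners are disjoint, so $A$ contains at most two outermost partners. Thus all partners of $f$ lie on at most four paths, each leading from an endpoint of $f$ to an outermost partner.

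Let $f$ *mark* the first $r$ and the last $r$ edges of each of these paths. There are at most $8rn$ pairs in which one edge marks the other. Let $e,f$ be any other pair of partners. Their distance is at least $r$. Moreover, $f$ has a partner $e^+$ at distance at least $r$ beyond $e$, and $e$ has a partner $f^+$ at distance at least $r$ beyond $f$.

Proposition 1, applied to $e^+,e,f,f^+$, bounds $d(S(e^+,e))$ and $d(S(f,f^+))$ by $2+2\varepsilon$. So $e^+$ and $f$ are witnesses for $e$, while $e$ and $f^+$ are witnesses for $f$. □

**DEFINITION 2.** Deleting the inner edges splits $T$ into *blocks*. A block is *plain* if it touches exactly two inner edges and has fewer than $r/2$ vertices. An inner edge is *plain* if both its blocks are plain. A *chain* is a maximal sequence of plain blocks joined by plain edges. The *link* $E_f$ of a plain edge $f$ is the set of all edges of $G$ between its two blocks.

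**PROPOSITION 3.**

*(a) At most $8n/r$ inner edges are not plain, and there are at most $4n/r$ chains.*

*(b) If $X$ is a union of consecutive blocks of a chain and $|X|<r$, then $d(X)\le2+4\varepsilon$.*

*(c) Every link has weight at least $1-2\varepsilon$.*

PROOF. We may assume that there is an inner edge.

(a) The blocks and the inner edges form a tree. A leaf block is a whole side of an inner edge, so it contains the path to a witness and has at least $r$ vertices. Hence there are at most $n/r$ leaves, and the degrees that are at least 3 sum to at most $3n/r$. At most $2n/r$ blocks of degree 2 are not plain. Altogether, at most $n/r+3n/r+4n/r$ inner edges touch a block that is not plain. Each chain ends in two such edges, and each such edge touches at most one chain.

(b) We have $X=S(f,f')$ for two inner edges $f,f'$. Since $|X|<r$, a witness $g$ for $f$ on the side of $X$ must lie beyond $f'$. Likewise, $f'$ has a witness $g'$ beyond $f$. Apply Proposition 1 to $g',f,f',g$ with $\eta=2\varepsilon$.

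(c) The link between blocks $A$ and $A'$ has weight $(d(A)+d(A')-d(A\cup A'))/2$. Apply (b) to $A\cup A'$. □

### 3.2 The Constructed Solutions

An edge $g$ of $G$ is *light* if $(c-1)w(g)\le\varepsilon$, and *heavy* otherwise. Light edges have weight $O(\varepsilon/c)$. A *stray* is an edge of $G$ that leaves a plain block and belongs to no link.

For an integer $1\le j<r$, divide every chain into *$j$-segments* as follows. Go through its blocks in order, and start a new segment whenever adding the next block to the current nonempty segment would give it more than $j$ vertices. Each segment is a single block or has at most $j$ vertices, so it has fewer than $r$ vertices. Two consecutive segments together have more than $j$ vertices, so there are at most $2n/j+4n/r$ segments.

**DEFINITION 3.** A stray is *short* if its endpoints lie in the same $(r-1)$-segment, and *long* otherwise. A link is *small* if both its blocks have at most $\sqrt{c/\varepsilon}$ vertices. Let
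$$Y=\{\text{strays that are long or light}\},\qquad \Lambda=\{\text{light strays}\}\cup\{\text{light edges of small links}\}.$$

The next proposition is the only step that needs the absence of parallel edges in an essential way.

**PROPOSITION 4.** *If $|F\cap\Lambda|\le\mu/\sqrt\varepsilon$, then $w_F(Y)=O(\sqrt\varepsilon\,\mu)$ and $w_F(\Lambda)=O(\mu)$.*

PROOF. If a $j$-segment is neither first nor last in its chain, then two links leave it. By Proposition 3, the strays leaving it weigh at most $2+4\varepsilon-2(1-2\varepsilon)=8\varepsilon$. There are at most $8n/r$ other segments, each with boundary weight at most 3. So the strays that do not lie inside a $j$-segment have total weight
$$O(\varepsilon n/j+n/r).\tag{4}$$
Taking $j=r-1$ shows that the long strays weigh $O(n/r)$. By (2), their $w_F$-weight is $O(cn/r)=O(\sqrt\varepsilon\,\mu)$.

Now take $j=\lceil\sqrt c\,\rceil$. A stray inside a $j$-segment joins different blocks, so that segment has at most $j$ vertices. Since $G$ is simple, there are at most $nj$ such strays. Together with (4), this bounds the weight of all light strays by
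$$O(nj\varepsilon/c+\varepsilon n/j+n/r)=O(\sqrt\varepsilon\,\mu).$$

A small link between $A$ and $A'$ has at most $|A||A'|\le\sqrt{c/\varepsilon}\,(|A|+|A'|)/2$ edges, and each block belongs to at most two links. Hence the small links contain at most $n\sqrt{c/\varepsilon}$ edges, and their light edges weigh $O(\mu)$ in total.

Finally, reinforcement adds at most $\varepsilon|F\cap\Lambda|\le\sqrt\varepsilon\,\mu$ to the weight of $\Lambda$. Both claims follow. □

**DEFINITION 4.** A heavy edge $g$ *covers* a plain edge $f$ if $g\in E_f$, or if $g$ is a short stray and $f$ lies on the path of $T$ between its endpoints. A solution $F$ is *good* if, for every tree $T$ of the packing and every $\varepsilon$,

1. $|F\cap\Lambda|\le\mu/\sqrt\varepsilon$, and
2. at most $B\mu$ inner edges are not covered by an edge of $F$.

Here $B$ is a sufficiently large constant.

**PROPOSITION 5.** *If the reinforced set is empty or good, then the next solution is good with probability at least $1-\mathrm e^{-\sqrt n}$.*

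PROOF. We use only Condition 1 for the reinforced set $F$, so no constant below depends on $B$. Fix $T$ and $\varepsilon$. We apply four times the Chernoff bound which states that a sum of independent indicators with mean at most $m$ exceeds $2m$ with probability at most $\mathrm e^{-m/3}$. Each time we take $m\ge\mu$. Thus the following estimates all hold, except with probability $4\mathrm e^{-\mu/3}$.

*Condition 1.* At most $N(\ln r)-1$ edges of $M$ ring after time $\ln r$. By Lemma 2 and $n/r\le\mu$, this number is at most $2\mu+1$. For a fixed edge set $Z$, the number of its edges that ring by time $\ln r$ is a sum of independent indicators with mean at most $w_F(Z)\ln r$. By Proposition 4 and (2), this mean is $o(\mu)$ for $Z=Y$ and $O(\mu\ln r)$ for $Z=\Lambda$. Hence
$$|M\cap Y|\le4\mu+1,\qquad |M\cap\Lambda|=O(\mu\ln r)\le\mu/\sqrt\varepsilon.\tag{5}$$

*Condition 2.* For a plain edge $f$, let $g_f$ be the first edge of $E_f$ to ring. An inner edge $f$ not covered by $M$ falls into one of four classes.

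- It is not plain. There are at most $8n/r=O(\mu)$ such edges.
- Its link is not small. At most $\mu$ blocks have more than $\sqrt{c/\varepsilon}$ vertices, so there are at most $2\mu$ such edges.
- Its link is small and $g_f$ is light. Since $w(E_f)\ge1/2$, the edge $g_f$ of a small link is light with probability at most $2w_F(E_f\cap\Lambda)$. Links are disjoint, so these events are independent. By Proposition 4, $O(\mu)$ of them occur.
- The edge $g_f$ is heavy. Let $D$ be this class.

We claim that $|D|\le|M\cap Y|$. Obtain $G'$ from $G$ by deleting $Y$ and all strays outside $M$. Let $M'$ be the forest that Kruskal's algorithm builds on $G'$ with the same ringing times. An edge that closes no cycle with earlier edges of $G$ closes none with earlier edges of $G'$. So $M\setminus Y\subseteq M'$, and since $|M'|\le|M|$,
$$|M'\setminus M|\le|M\cap Y|.$$

Every stray in $G'$ is short, is heavy, and belongs to $M$. In particular, no edge of $G'$ leaves a chain. Let $f\in D$. It divides its chain into two pieces. No stray of $G'$ joins these pieces, since such a stray would cover $f$. So $E_f$ is the only connection between them in $G'$, and its first edge $g_f$ belongs to $M'$. On the other hand $g_f\notin M$, since $g_f$ covers $f$. The edges $g_f$ are distinct, which proves the claim.

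By (5), $M$ therefore covers all but $O(\mu)$ inner edges. Deleting its last edge uncovers fewer than $r\le\mu$ more. This proves Condition 2.

There are at most $n^2L$ choices of $T$ and $\varepsilon$. Since $\mu=n^{1-o(1)}$, a union bound completes the proof. □

### 3.3 The Optimization Time

**PROPOSITION 6.** *If the reinforced set $F$ is good, then an iteration yields $C$ with probability at least $2^{-O(c)}(c^3L/n^2)^c$.*

PROOF. Call a set $S$ *low* if $d_F(S)\le2+\varepsilon$. Let $N^\varepsilon(t)$ be the number of low sets among the $N(t)$ components at time $t$. We first show that there is a constant $B'\ge1$ with
$$\mathbb E[N^\varepsilon(t)]\le B'(1+\mu\mathrm e^{-t})\qquad\text{for }t\ge L/4.\tag{6}$$

Fix $T$. Delete from $T$ the inner edges not covered by $F$, and let $Q$ be the resulting partition. It has at most $B\mu+1$ parts. Consider the low sets $S$ with $|\delta(S)\cap T|\le2$. Only $n-1$ cuts meet $T$ once, and each cut has two sides. So by Proposition 2, apart from at most $18rn$ *exceptional* sets, $\delta(S)\cap T$ consists of two inner edges $e,f$ at distance at least $r$.

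Suppose that some $g\in F$ covers $f$. The path of $T$ between the endpoints of $g$ contains $f$ and has fewer than $r$ vertices, so it does not contain $e$. Then $g\in\delta(S)$ and $d_F(S)\ge2+(c-1)w(g)>2+\varepsilon$, a contradiction. The same applies to $e$. Hence $S$ is a union of parts of $Q$.

At time $t$, at most $N_Q(t)$ components are unions of parts of $Q$. At most 8 components $S$ satisfy $w(\delta(S)\cap C)\ge1/2$. Any set that violates this inequality has $w(\delta(S)\setminus C)\ge3/2$, so it is a component with probability at most $\mathrm e^{-3t/2}$. By Lemma 2, the expected number of low components with $|\delta(S)\cap T|\le2$ is therefore at most
$$10+(B\mu+1)\mathrm e^{-t}+18rn\,\mathrm e^{-3t/2}.$$
Averaging over $T$ and using (3) bounds $\mathbb E[N^\varepsilon(t)]$ by four times this quantity. For $t\ge L/4$ we have $rn\mathrm e^{-t/2}\le rn^{7/8}\le\mu$, and (6) follows.

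Next we bound $y(t)=\mathbb E[N(t)]$. The components form a finite Markov chain, in which $N$ drops by one at rate
$$\frac12\sum_{\text{components }S}d_F(S)-w_F(C)\ \ge\ N+\frac\varepsilon2\,(N-N^\varepsilon)-2c.$$
Put $z(t)=\mathrm e^t\,(y(t)-2c-B')$. Since $N^\varepsilon\le N$, we have $y'\le-y+2c$. So $z$ is nonincreasing, and $z\le n$. For $t\ge L/4$, inequality (6) gives the stronger bound $z'\le-\frac\varepsilon2(z-B'\mu)$. Hence, for $t\ge L/4$ and $\Delta\ge0$,
$$z(t+\Delta)\le\mathrm e^{-\varepsilon\Delta/2}z(t)+B'\mu.\tag{7}$$

We apply (7) in consecutive phases, writing $\mu_i=n\sqrt{\varepsilon_i/c}$. Phase 0 uses $\varepsilon_0$ and lasts from $L/4$ to $L/2$. Since $\ln c\le L^{1/4}$,
$$z(L/2)\le n\exp(-L^{1/3}/8)+B'\mu_0\le3B'\mu_0.$$
Phase $i\ge1$ uses $\varepsilon_i$ and has length $2/\varepsilon_i$. If $z\le3B'\mu_{i-1}$ at its start, then at its end
$$z\le(3\sqrt2/\mathrm e+1)B'\mu_i\le3B'\mu_i.$$
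The last admissible value $\varepsilon_k$ lies in $[16/L,32/L)$, and phases $1,\dots,k$ have total length at most $4/\varepsilon_k\le L/4$. Thus $z(t)\le O(n/\sqrt{cL})$ for all $t\ge3L/4$.

Let $t^*=\ln(n/\sqrt{c^3L})\ge3L/4$. Then $y(t^*)=O(c)$, and by Markov's inequality $N(t^*)=O(c)$ with probability at least $1/2$. Independently of this event, no edge of $C$ rings by time $t^*$ with probability at least
$$\mathrm e^{-2ct^*}=(c^3L/n^2)^c.$$
Given both events, memorylessness and Lemma 1 show that the construction yields $C$ with probability at least $2^{-O(c)}$. □

PROOF OF THEOREM 1. Let $p$ be the bound from Proposition 6, and let $\sigma$ be the first iteration that constructs a solution which is not good. Iterations $2,\dots,\sigma$ have a good reinforced set, so $\mathbb E[\min\{t_{\rm opt},\sigma\}]\le1+1/p$. By Proposition 5 and Lemma 1,
$$\Pr[\sigma\le t_{\rm opt}]\le\sum_{i\ge1}\Pr[t_{\rm opt}\ge i]\,\mathrm e^{-\sqrt n}\le\mathrm e^{-\sqrt n}/p_0.$$
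After iteration $\sigma$, the expected remaining time is at most $1/p_0$. Therefore
$$\mathbb E[t_{\rm opt}]\le1+\frac1p+\mathrm e^{-\sqrt n}(\mathrm en)^{4c}.$$
The last term is $o(1)$, because $c=n^{o(1)}$. □

## 4. LOWER BOUNDS

We use two families of graphs. In both, the unique minimum cut is a single *pendant* edge, which leads to a vertex of degree one. Every non-optimal solution contains this edge and so reinforces it. An iteration succeeds only if the other $n-1$ vertices become connected before the pendant edge rings. We say that a set of edges rings when its first edge does.

**LEMMA 3.** *Consider $q$ disjoint edge sets, each of total rate at most $b$, and a further edge $g$ of rate at least $xb$, where $x>0$. For $u\in\{0,1\}$, the probability that all but at most $u$ of the sets ring before $g$ is at most*
$$\Big(\frac{u+1+x}{q+1+x}\Big)^x.$$

PROOF. While $j$ sets and $g$ are silent, one of these sets rings before $g$ with probability at most $j/(j+x)\le\exp(-x/(j+x))$. Multiply over $j=u+1,\dots,q$ and use $\sum_{j=u+1}^q\frac1{j+x}\ge\ln\frac{q+1+x}{u+1+x}$. □

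### 4.1 Lower Bounds for $c\le\sqrt n$

**DEFINITION 5.** Let $s=\lceil\sqrt{cL}\,\rceil$ and $k=\lfloor(n-1)/s\rfloor$. To build $G_{n,c}$, divide $n-1$ vertices into $k$ groups of at least $s$ vertices each, arranged in a cycle. Connect each group by a path of *rigid* edges of weight $n^3$. Join every two consecutive groups by a *bundle*, which is a copy of $K_{s,s}$ with edge weights $1/s^2$. Attach the last vertex by a pendant edge of weight $2-1/L$.

For $c\le\sqrt n$ and large $n$, this graph is simple. Every cut other than the pendant edge contains a rigid edge or two bundles, and so has weight at least 2.

**THEOREM 3.** *There is a constant $K'$ such that, for $\beta=1$, all sufficiently large $n$ and $1\le c\le\sqrt n$, MMAS\* on $G_{n,c}$ satisfies*
$$\mathbb E[t_{\rm opt}]\ge\Big(\frac{n^2}{K'c^3\ln n}\Big)^c.$$

PROOF. Consider the first iteration. The rigid edges form a forest, and the other edges have total weight at most $k+2\le n$. Hence all rigid edges are chosen before any other edge with probability at least $1-1/n$. By Lemma 3, applied to the bundles with $b=x=u=1$, the first solution is optimal with probability at most $3/(k+2)$.

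So with probability $1-o(1)$, the first solution consists of the rigid edges, the pendant edge, and one edge from each of $k-2$ bundles. Its cost is 2, and only an optimal solution can replace it.

Until that happens, each bundle has rate at most $1+(c-1)/s^2\le1+1/L$, and the pendant edge has rate $c(2-1/L)$. Success requires at least $k-1$ bundles to ring before the pendant edge. We apply Lemma 3 with $u=1$, $b=1+1/L$ and $x=2c-3c/L$. Each iteration succeeds with probability at most
$$\Big(\frac{4c}{k}\Big)^{x}\le\Big(\frac{4c}{k}\Big)^{2c}n^{3c/L}=\Big(\frac{16\mathrm e^3c^2}{k^2}\Big)^{c}.$$
The theorem follows from $k=\Omega(n/\sqrt{cL})$. □

This construction also shows why Theorem 1 needs a simple graph. If parallel edges are allowed, take $k=n-1$ single vertices as groups, and let each bundle consist of $\lceil cL\rceil$ equal parallel edges of total weight 1. For constant $c$, the same proof then gives the lower bound $\Omega(n^{2c})$.

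### 4.2 Lower Bounds for Arbitrary $c$

**DEFINITION 6.** Let $m=\lfloor(n-1)/2\rfloor$. The graph $H_n$ consists of a complete bipartite graph with unit weights and sides $U,U'$, where $|U|=n-1-m$ and $|U'|=m$, together with a pendant edge of weight $m-1$.

The bipartite graph has edge connectivity $m$, so the pendant edge is the unique minimum cut.

**THEOREM 4.** *Let $\beta=1$, $c\ge1$ and $\bar c=\min\{c,n\}$. With probability $1-o(1)$, the optimization time of MMAS\* on $H_n$ is at least $\exp(\Omega(\bar c\ln(2+n/\bar c)))$.*

PROOF. The stars of the bipartite graph centered at the vertices of $U$ are edge-disjoint. An iteration succeeds only if all of them ring before the pendant edge. By Lemma 3 with $u=0$, $b=m$ and $x=1/2$, the first iteration succeeds with probability $O(n^{-1/2})$.

A non-optimal solution contains the pendant edge and $n-3\le2|U|$ other edges. Hence at least $m/2$ stars contain at most three reinforced edges each, and these stars have rate at most $m+3c$. Put
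$$x=\frac{c(m-1)}{m+3c}=\Theta(\bar c).$$
For every non-optimal reinforced solution, Lemma 3 bounds the success probability by
$$p=\Big(1+\frac{m}{2(1+x)}\Big)^{-x}=\exp\big(-\Omega(\bar c\ln(2+n/\bar c))\big)=o(1).$$
By the union bound, $\Pr[t_{\rm opt}\le p^{-1/2}]\le O(n^{-1/2})+p^{1/2}=o(1)$. □

For $c=\Omega(n)$, Theorem 4 gives an independent proof of the exponential behavior asserted in [9, Theorem 2]. We do not rely on that theorem, because the first displayed identity in its proof omits a term $(2n-3)h$ from a numerator.

**COROLLARY 1.** *Let $\beta=1$, and let $W(n,c)$ be the supremum of $\mathbb E[t_{\rm opt}]$ over connected simple graphs with $n$ vertices and positive weights.*

*(a) For fixed $c_0>1$ and $c_0\le c\le\exp((\ln n)^{1/4})$,*
$$W(n,c)=\Big(\Theta\Big(\frac{n^2}{c^3\ln n}\Big)\Big)^c.$$
*In particular, $W(n,c)=\Theta(n^{2c}/\log^c n)$ for every constant $c>1$.*

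*(b) If $1\le c\le n^{o(1)}$, then $\ln W(n,c)=(2+o(1))\,c\ln n$.*

*(c) If $1\le c\le n$, then $\ln W(n,c)=\Theta(c\ln(2+n/c))$.*

*(d) $W(n,c)$ is bounded by a polynomial in $n$ if and only if $c=O(1)$.*

PROOF. Theorems 1 and 3 give (a). Theorem 3 and the bound $W\le(\mathrm en)^{2c}$ from Lemma 1 give (b). With $j=\lceil2c\rceil$, Lemma 1 also gives $W\le\binom{n+j}{j}\le(\mathrm e(n+j)/j)^j$, and together with Theorem 4 this proves (c).

If $c$ is bounded, then $(\mathrm en)^{2c}$ is polynomial. Otherwise $\bar c\ln(2+n/\bar c)/\ln n$ is unbounded, and Theorem 4 excludes a polynomial bound. This proves (d). □

## 5. CONCLUSIONS

We have determined the order of the worst-case expected optimization time of MMAS\* with $\beta=1$ on simple graphs, for every constant ratio $c>1$. Reinforcing the edges of a minimum cut raises the exponent from 2 to $2c$. Reinforcing the other edges wins back a factor of order $\log^c n$, and no more. The bounds remain tight up to $2^{O(c)}$ for growing ratios up to $\exp((\ln n)^{1/4})$, and no unbounded ratio gives polynomial expected time on all graphs.

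For larger ratios our results are less precise. When $c=n^\gamma$ with $0<\gamma\le1$, the leading constant of $\ln W(n,c)$ remains open. When $c$ grows faster than $n$, a gap remains between the lower bound $\exp(\Omega(n))$ and the upper bound of [9].
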